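# Hybrid Methods with Equilibrium Problems and the Geometry of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth, strictly convex and reflexive Banach space. We study the hybrid method of Takahashi and Yao for a generalized nonexpansive type mapping and a monotone equilibrium problem with a common solution, allowing all parameters with $\limsup_n(1-\alpha_n)\min\{\lambda_n,1\}>0$. The method converges strongly to the retraction of the initial point onto the solution set, for all such data, if and only if the norms of $E$ and $E^*$ are uniformly Gâteaux differentiable and $E$ has the Kadec–Klee property. Such a space need not have an equivalent uniformly convex norm. For the shrinking projection method, the Kadec–Klee property alone is necessary and sufficient.

*Mathematics Subject Classification*: 47H05, 47H09, 47J25, 46B20.

*Key words and phrases*: Hybrid method, Generalized nonexpansive type mapping, Equilibrium problem, Uniformly Gâteaux differentiable norm, Kadec–Klee property.

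## 1. Introduction

Throughout this paper, let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J:E\to E^*$, and put
$$\phi(v,w)=\|v\|^2-2\langle v,Jw\rangle+\|w\|^2 .$$
Let $C\subset E$ be such that $JC$ is nonempty, closed and convex. A mapping $S:C\to C$ is of *generalized nonexpansive type* if
$$\phi(Sv,Sw)+\phi(Sw,Sv)\le\phi(v,Sw)+\phi(w,Sv),\quad\forall v,w\in C.\tag{1.1}$$
We write $F(S)$ for its fixed point set. For a bifunction $f:JC\times JC\to\mathbb R$ satisfying the conditions (A1)–(A4) of Section 2, put
$$EP(f)=\{z\in C:f(Jz,Jy)\ge0,\ \forall y\in C\},\qquad\Omega=F(S)\cap EP(f).$$

Let $T_\lambda$ be the resolvent of $f$ and let $R_D$ be the sunny generalized nonexpansive retraction onto $D$. Given $x_0=x\in C$, $\alpha_n\in[0,1]$ and $\lambda_n>0$, the *hybrid method* is
$$\begin{cases}z_n=T_{\lambda_n}x_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)Sz_n,\\ C_n=\{z\in C:\phi(y_n,z)\le\phi(x_n,z)\},\\ Q_n=\{z\in C:\langle x_n-x,Jz-Jx_n\rangle\ge0\},\\ x_{n+1}=R_{C_n\cap Q_n}x.\end{cases}\tag{1.2}$$
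The *shrinking projection method* uses $x_{n+1}=R_{C_0\cap\dots\cap C_n}x$ instead. The first scheme goes back to Haugazeau [3] and Nakajo and Takahashi [9]; see Bauschke and Combettes [1] for Bregman distances. The second is due to Takahashi, Takeuchi and Kubota [14].

Takahashi and Yao [15, Theorems 6.1 and 6.2] proved that both sequences converge strongly to $R_\Omega x$ when $\Omega\neq\emptyset$, $E$ is uniformly convex and uniformly smooth, $\sup\alpha_n<1$ and $\inf\lambda_n>0$. The same assumptions on $E$ appear in the recent work of Uba [17, 18]. For the shrinking projection method with relatively nonexpansive mappings, Kimura and Takahashi [6] required only the Kadec–Klee property, a Fréchet differentiable norm and $\liminf\alpha_n<1$; see also [11]. Their argument uses the nestedness of the sets, which (1.2) lacks.

We call the data $C,f,S,x,\{\alpha_n\},\{\lambda_n\}$ above *admissible* if $\Omega\ne\emptyset$ and
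$$\limsup_{n\to\infty}\,(1-\alpha_n)\min\{\lambda_n,1\}>0.\tag{1.3}$$
The aim of this paper is to find all spaces $E$ in which (1.2) converges strongly to $R_\Omega x$ for all admissible data. They are the spaces with the Kadec–Klee property for which the norms of $E$ and $E^*$ are uniformly Gâteaux differentiable. We first study limits and prescribed values of the operators involved. Next, we show that convergence fails in every space lacking one of the three properties. Finally, we prove the convergence theorem, together with its counterpart for the shrinking projection method. The necessity of the differentiability conditions refers to the whole parameter class (1.3); see Remark 6.5.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The mapping $J$ is a homogeneous, strictly monotone, norm-to-weak continuous bijection, and $J^{-1}$ is the duality mapping of $E^*$.

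The space $E$ has the *Kadec–Klee property* if $v_n\rightharpoonup v$ and $\|v_n\|\to\|v\|$ imply $v_n\to v$. If $J^{-1}$ is norm-to-norm continuous, then the dual norm is Fréchet differentiable, and so $E$ has this property by Šmulian's lemma [2].

The norm is *uniformly Gâteaux differentiable* if, for each unit vector $e$, the limit of $(\|v+te\|-\|v\|)/t$ as $t\to0$ is uniform over unit vectors $v$. In that case $v\mapsto\langle e,Jv\rangle$ is uniformly continuous on bounded sets for every $e$; see [13]. Otherwise, by convexity, there are unit vectors $e,v_k$ and numbers $\beta>0$, $t_k\downarrow0$ with
$$\|v_k+t_ke\|+\|v_k-t_ke\|\ge2+\beta t_k.\tag{2.1}$$

The function $\phi$ is jointly continuous, $\phi(v,w)\ge(\|v\|-\|w\|)^2$, and $\phi(v,w)=0$ only if $v=w$. It is convex and weakly lower semicontinuous as a function of $v$, and also as a function of $Jw$. Moreover,
$$\phi(v,z)=\phi(v,w)+\phi(w,z)+2\langle v-w,Jw-Jz\rangle,\tag{2.2}$$
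$$\phi(w,z)-\phi(v,z)=\|w\|^2-\|v\|^2-2\langle w-v,Jz\rangle.\tag{2.3}$$
By (2.3), the inequality $\phi(w,z)\le\phi(v,z)$ is a closed convex condition on $Jz$.

**Theorem 2.1** (Ibaraki and Takahashi [4], Kohsaka and Takahashi [7]). *Let $D\subset E$ be such that $JD$ is nonempty, closed and convex. Then there is a unique sunny generalized nonexpansive retraction $R_D$ of $E$ onto $D$. The point $R_Dv$ is the unique minimizer of $\phi(v,\cdot)$ on $D$, and the unique $z\in D$ with $\langle z-v,Jy-Jz\rangle\ge0$ for all $y\in D$. Further,*
$$\phi(v,R_Dv)+\phi(R_Dv,y)\le\phi(v,y),\quad\forall y\in D.$$

The conditions on $f$ are the following, for all $u,u',u''\in JC$:

(A1) $f(u,u)=0$;

(A2) $f(u,u')+f(u',u)\le0$;

(A3) $\limsup_{t\downarrow0}f(tu''+(1-t)u,u')\le f(u,u')$;

(A4) $f(u,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** (Takahashi and Zembayashi [16]; see [15, Lemma 2.5]). *For $\lambda>0$ and $v\in E$ there is exactly one $z=T_\lambda v\in C$ with*
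$$f(Jz,Jy)+\tfrac1\lambda\langle z-v,Jy-Jz\rangle\ge0,\quad\forall y\in C.$$
*Moreover, $F(T_\lambda)=EP(f)$, the set $JEP(f)$ is closed and convex, and $\phi(v,T_\lambda v)+\phi(T_\lambda v,q)\le\phi(v,q)$ for $q\in EP(f)$.*

For example, let $C=E$, let $G:E^*\to\mathbb R$ be continuous and convex, and put $f_G(u,u')=G(u')-G(u)$. Then (A1)–(A4) hold, $JEP(f_G)$ is the set of minimizers of $G$, and
$$z=T_\lambda v\iff v-z\in\lambda\,\partial G(Jz)\iff z\text{ minimizes }\phi(v,\cdot)+2\lambda\,G\circ J.\tag{2.4}$$

For bounded sequences we write $v_n\sim w_n$ if $v_n-w_n\rightharpoonup0$, $Jv_n-Jw_n\rightharpoonup0$ and $\|v_n\|-\|w_n\|\to0$. This is an equivalence relation. By (2.3), it implies $\phi(v_n,z)-\phi(w_n,z)\to0$ for every $z\in E$.

**Lemma 2.3.** *The following hold:*

(1) *If $\phi(v_n,p)\to0$, then $v_n\rightharpoonup p$ and $\|v_n\|\to\|p\|$.*

(2) *If $\phi(p,v_n)\to0$, then $Jv_n\rightharpoonup Jp$.*

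(3) *If the norms of $E$ and $E^*$ are uniformly Gâteaux differentiable, $\{v_n\}$ and $\{w_n\}$ are bounded, and $\phi(v_n,w_n)\to0$, then $v_n\sim w_n$.*

*Proof.* The assertions on norms follow from $\phi(v,w)\ge(\|v\|-\|w\|)^2$. In (1), every weak cluster point $v$ satisfies $\phi(v,p)=0$ by lower semicontinuity. The function $\phi_*$ associated with $E^*$ satisfies $\phi_*(Jw,Jv)=\phi(v,w)$, so (2) follows from (1) in $E^*$.

For (3), let $e\in E$ and $t>0$. By convexity,
$$0\le\phi(v_n+te,w_n)\le\phi(v_n,w_n)+2t\langle e,J(v_n+te)-Jw_n\rangle.$$
Hence
$$\langle e,Jw_n-Jv_n\rangle\le\frac{\phi(v_n,w_n)}{2t}+\langle e,J(v_n+te)-Jv_n\rangle.$$
Letting $n\to\infty$ and then $t\downarrow0$, for both $e$ and $-e$, we get $Jv_n-Jw_n\rightharpoonup0$. The same argument in $E^*$ gives $v_n-w_n\rightharpoonup0$. ∎

## 3. Nonlinear Operators and Resolvents

If $S$ satisfies (1.1), then
$$F(S)=\{z\in C:\phi(Sv,z)\le\phi(v,z),\ \forall v\in C\}.\tag{3.1}$$
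Indeed, one inclusion is (1.1) with $w=z$, and the other follows by taking $v=z$. So $JF(S)$ and $J\Omega$ are closed and convex.

The first lemma adapts an argument of Kohsaka and Takahashi [8]. It does not require $\|v_n-Sv_n\|\to0$.

**Lemma 3.1.** *Let $S$ satisfy (1.1), and let $v_n,p\in C$. If $v_n\sim Sv_n$ and $Jv_n\rightharpoonup Jp$, then $p\in F(S)$.*

*Proof.* By (1.1),
$$\phi(Sp,Sv_n)-\phi(p,Sv_n)\le\phi(v_n,Sp)-\phi(Sv_n,Sp)\to0.$$
Since $JSv_n\rightharpoonup Jp$, the left side tends to $\phi(Sp,p)$ by (2.3). Thus $Sp=p$. ∎

**Lemma 3.2.** *Let $\lambda_n\ge b>0$, $z_n=T_{\lambda_n}v_n$ and $Jz_n\rightharpoonup Jp$. If either $v_n\sim z_n$ or $v_n\to p$, then $p\in EP(f)$.*

*Proof.* Put $z=T_bp$. Adding the inequalities which define $z_n$ and $z$, and using (A2) and (2.2), we obtain
$$2\langle p-z,Jz_n-Jz\rangle\le\frac{2b}{\lambda_n}\langle v_n-z_n,Jz_n-Jz\rangle\le\max\{0,\phi(v_n,z)-\phi(z_n,z)\}.$$
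The left side tends to $\phi(p,z)+\phi(z,p)$. In both cases the upper limit of the right side is at most $\phi(p,z)$. So $p=z=T_bp$. ∎

Next we construct operators with prescribed values. Piecewise definitions were used in [5] to produce discontinuous nonspreading mappings in Hilbert spaces.

**Lemma 3.3.** *Let $D\subset E$ be such that $JD$ is closed and convex. Let $v_n\in E$ be distinct, and let $w_n\in D$ satisfy $\phi(w_n,z)\le\phi(v_n,z)$ for all $z\in D$. Then there is $S:E\to E$ satisfying (1.1) with $Sv_n=w_n$ for all $n$ and $F(S)=D$.*

*Proof.* Put $Sv_n=w_n$, and $Sv=R_Dv$ at all other points. Then $S(E)\subset D$, and $\phi(Sv,z)\le\phi(v,z)$ for all $v\in E$ and $z\in D$. Taking $z=v\in D$ gives $F(S)=D$. Taking $z=Sw$ and adding the inequality with $v$ and $w$ exchanged gives (1.1). ∎

**Lemma 3.4.** *Let $\dim E\ge2$, and let $\{v_n\}$ and $\{w_n\}$ be bounded, with the $v_n$ distinct. Suppose that $\langle w_n-v_n,g\rangle\ge\delta$ for all $n$, where $g\in E^*$ and $\delta>0$. Then, for $C=E$, there are $f$ satisfying (A1)–(A4) and $S$ satisfying (1.1) such that*
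$$ST_1v_n=w_n\ \text{ for all }n,\qquad\Omega\ne\emptyset,\qquad\sup_n\|v_n\|<\inf_{z\in\Omega}\|z\|.$$

*Proof.* Let $L>0$ bound all $\|v_n\|$ and $\|w_n\|$. Choose $d\in E$ with $\langle d,g\rangle=\delta$ and $\|d\|\ge4L$. Put
$$A=\|d\|(\|d\|+2L),\qquad G(u)=\max\{0,A-\langle d,u\rangle\},\qquad f=f_G.$$
The points $z_n=v_n+d$ satisfy $\langle d,Jz_n\rangle<A$. So $\partial G(Jz_n)=\{-d\}$, and $T_1v_n=z_n$ by (2.4).

Let $D=\{z:\phi(w_n,z)\le\phi(z_n,z),\ \forall n\}$. Since $\|z_n\|\ge3L$, we have $\phi(w_n,w_m)\le4L^2\le\phi(z_n,w_m)$. Thus every $w_m$ lies in $D$, and Lemma 3.3 gives $S$ with $Sz_n=w_n$ and $F(S)=D$.

Put $q=J^{-1}(Ag/\delta)$. Then $G(Jq)=0$. Also $q\in D$ by (2.3), since $\|w_n\|\le\|z_n\|$ and $\langle w_n-z_n,g\rangle\ge0$. Hence $q\in\Omega$. Finally, every $z\in EP(f)$ satisfies $\|z\|\ge A/\|d\|\ge6L$. ∎

## 4. Divergence Theorems

In this section $C=E$ and $\lambda_n=1$. For a given initial point $x$, put
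$$H(v,y)=\{z:\phi(y,z)\le\phi(v,z)\},\qquad Q(v)=\{z:\langle v-x,Jz-Jv\rangle\ge0\}.$$
By (2.2),
$$z\in Q(v)\iff\phi(x,v)+\phi(v,z)\le\phi(x,z).\tag{4.1}$$
Monotonicity of $J$ gives $v+\theta(v-x)\in Q(v)$ for $\theta>0$. So $\phi(x,\cdot)$ increases strictly from $0$ to $\infty$ along every ray from $x$.

We call $(v,w,\alpha,v')$, where $\alpha\in[0,1)$, a *step* from $v$ to $v'$ if
$$y=\alpha v+(1-\alpha)w\ne v\quad\text{and}\quad v'=R_{H(v,y)\cap Q(v)}x.$$
Then $v'\ne v$, because $v\notin H(v,y)$. Hence $\phi(x,v')>\phi(x,v)$, and consecutive steps visit distinct points.

The following conditions are sufficient for a step:
$$v'\in Q(v)\setminus\{x\},\qquad y-v=s(v'-x)\text{ for some }s>0,\qquad\phi(y,v')=\phi(v,v').\tag{4.2}$$
Indeed, they give $H(v,y)=Q(v')$ by (2.3), and $v'$ minimizes $\phi(x,\cdot)$ on $Q(v')$ by (4.1).

**Lemma 4.1.** *Let $W\subset E\times E$ be open. Let $\gamma:[0,1]\to E\setminus\{x\}$ be a continuous path in a finite-dimensional subspace, along which $\phi(x,\cdot)$ is strictly increasing. Suppose that for each point $v$ of the path there is $\theta>0$ with $(v,v+\theta(v-x))\in W$. Then finitely many consecutive steps $(v,w,\alpha,v')$, all with $(v,w)\in W$, lead from $\gamma(0)$ to $\gamma(1)$.*

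*Proof.* Let $P$ be a finite-dimensional subspace containing $x$ and the path. Let $U$ be the relatively open set of those $v\in P\setminus\{x\}$ for which such a $\theta$ exists. The duality mapping $J_Pv=(Jv)|_P$ of $P$ is a homeomorphism onto $P^*$. The function
$$h(u)=\phi(x,J_P^{-1}u)=\|x\|^2-2\langle x,u\rangle+\|u\|_{P^*}^2$$
is of class $C^1$, and $\nabla h(J_Pv)=2(v-x)\ne0$ for $v\in U$.

So $J_PU$ is covered by $C^1$ charts which map open subsets of $J_PU$ onto balls and have $h$ as first coordinate. Subdivide $J_P\gamma$ so that consecutive points lie in a common chart, and join these points by segments in the charts. Treating each piece separately, we may assume that $u=J_P\gamma$ is a $C^1$ path in $J_PU$ with $(h\circ u)'>0$.

Let $v=\gamma(\tau)$ and $v'=\gamma(\tau')$ be consecutive points of a sufficiently fine partition. Uniform continuity of the derivative of $u$ gives
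$$2\langle v-x,Jv'-Jv\rangle=\langle\nabla h(u(\tau)),u(\tau')-u(\tau)\rangle>0.$$
There is also $\theta>0$ such that $w=v+\theta(v'-x)$ satisfies $(v,w)\in W$ and $\phi(w,v')>\phi(v,v')$. Indeed, the pairs $(\tau,\tau')$ admitting such a $\theta$ form an open subset of $[0,1]^2$ containing the diagonal.

Consider the function $s\mapsto\phi(v+s(v'-x),v')-\phi(v,v')$. It vanishes at $0$ and is positive at $\theta$. Its derivative at $0$ is
$$-2\langle v'-x,Jv'-Jv\rangle\le-2\langle v-x,Jv'-Jv\rangle<0.$$
So it has a zero $s\in(0,\theta)$, and (4.2) holds with $\alpha=1-s/\theta$. ∎

**Theorem 4.2.** *Suppose that the norm of $E^*$ is not uniformly Gâteaux differentiable. Then there are admissible data such that, for the sequence (1.2), no weak cluster point of $\{Jx_n\}$ lies in $J\Omega$.*

*Proof.* Clearly $\dim E\ge2$. By (2.1) in $E^*$, there are unit vectors $g,u_k\in E^*$ and numbers $\beta>0$, $t_k\downarrow0$ with
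$$\|u_k+t_kg\|^2+\|u_k-t_kg\|^2\ge2+2\beta t_k.$$
Put $p_k=J^{-1}(u_k-t_kg)$ and $q_k=J^{-1}(u_k+t_kg)$. By the subgradient inequality, the left side is at most $2+2t_k\langle q_k-p_k,g\rangle$. Thus
$$\langle q_k-p_k,g\rangle\ge\beta,\qquad Jq_k-Jp_k=2t_kg,\qquad\|p_k\|\to1,\qquad\|q_k\|\to1.$$

Choose $x$ with $\langle x,g\rangle=-5$. Passing to a subsequence, we may assume that $\langle x,u_k\rangle$ converges. Then $\phi(x,\mu p_k)$ and $\phi(x,\mu q_k)$ converge, uniformly for $\mu\in[1,2]$, to the same nonconstant quadratic function of $\mu$. Take numbers $r_0<r_1<\cdots$ in a compact interval of length at most $1$ lying in the interior of its range on $[1,2]$.

For each $i$, the intermediate value theorem gives a large $k$ and $\mu\in[1,2]$ such that $a_i=\mu p_k$ and $b_i=\mu q_k$ satisfy
$$\phi(x,a_i)=r_i,\qquad\phi(x,b_i)<r_{i+1},\qquad\|a_i\|,\|b_i\|\le3,\qquad\langle b_i-a_i,g\rangle\ge\beta.$$
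Since $\langle a_i-x,g\rangle\ge2$ and $Jb_i-Ja_i$ is a positive multiple of $g$, we have $b_i\in H(a_i,b_i)\cap Q(a_i)$. So there is a step $(a_i,b_i,0,a_i')$, and $r_i<\phi(x,a_i')<r_{i+1}$. By (4.1), $\phi(a_i,a_i')\le1$, and hence $\|a_i'\|\le4$.

We now join $a_i'$ to $a_{i+1}$. For $\tau\in[0,1]$, put $\omega(\tau)=(1-\tau)a_i'+\tau a_{i+1}-x$. Then $\langle\omega(\tau),g\rangle\ge1$ and $\|\omega(\tau)\|\le4+\|x\|$. Let $\gamma(\tau)$ be the point of the ray from $x$ in the direction $\omega(\tau)$ at which
$$\phi(x,\gamma(\tau))=(1-\tau)\phi(x,a_i')+\tau r_{i+1}.$$
By strict monotonicity along rays, $\gamma$ is a continuous path from $a_i'$ to $a_{i+1}$. The open set
$$W=\{(v,w):\langle w-v,g\rangle>\tfrac12,\ \|w-v\|<5+\|x\|\}$$
contains $(\gamma(\tau),\gamma(\tau)+\omega(\tau))$ for every $\tau$. So Lemma 4.1 applies.

To start, choose $s>1$ such that $w=x+s(a_0-x)$ satisfies $\phi(w,a_0)=\phi(x,a_0)$. Then $(x,w,0,a_0)$ is a step by (4.2), and $\langle w-x,g\rangle\ge2$.

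Listing all these steps in order, we obtain steps $(x_n,w_n,\alpha_n,x_{n+1})$ with $x_0=x$ and $\alpha_n=0$ infinitely often. The $x_n$ are distinct and $\phi(x,x_n)\le\sup_ir_i$. So $\{x_n\}$ and $\{w_n\}$ are bounded, and $\langle w_n-x_n,g\rangle\ge\min\{\beta,\frac12\}$. Lemma 3.4 gives admissible data for which $\{x_n\}$ is the sequence (1.2) and $\sup_n\|Jx_n\|<\inf_{z\in\Omega}\|Jz\|$. This completes the proof. ∎

For the norm of $E$ we need a geometric lemma. Given a unit vector $e$ and numbers $\rho\in(0,1)$, $\eta>0$ and $L\ge1$, put $c(v)=\langle e,Jv\rangle$. If $c(v)=-1$, let $\sigma(v)>0$ be the unique number with $c(v+\sigma(v)e)=-\rho$. We call $v$ *regular* if
$$c(v)=-1,\quad\|v\|\le L,\quad\sigma(v)\le L,\quad\|v+\sigma(v)e\|^2-\|v\|^2\le-2(\rho+\eta)\sigma(v).$$
If $\rho+2\eta<1$, then $-e$ is regular, with $\sigma(-e)=1-\rho$.

**Lemma 4.3.** *Suppose that the norm of $E$ is not uniformly Gâteaux differentiable. Then $e,\rho,\eta,L$ can be chosen with $\rho+2\eta<1$ and with the following property. For each $\varepsilon\in(0,1)$ there is $a\in E$ with $c(a)=-1$ such that, for $b=a+\frac14\sigma(a)e$:*

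(1) *$\sigma(a)\le\varepsilon$ and $c(b)\le-1+\varepsilon$;*

(2) *$b-te$ is a positive multiple of a regular vector for every $t\ge0$.*

*Proof.* Take $e,v_k$ as in (2.1), and put $\psi_k(s)=\frac12\|v_k+se\|^2$. Then $\psi_k'(s)=c(v_k+se)$ is continuous and strictly increasing. We have $|\psi_k'(s)|\le|s|+1$ and
$$s\psi_k'(s)\ge\|v_k+se\|^2-\|v_k+se\|\ge s^2-3|s|.$$
Therefore
$$|\psi_k'(s)-s|\le3,\quad\forall s\in\mathbb R.\tag{4.3}$$

By the Arzelà–Ascoli theorem, we may assume that $\psi_k$ converges locally uniformly to a convex function $\psi$. By convexity, (2.1) remains true with any $t\ge t_k$ in place of $t_k$. So $\psi$ is not differentiable at $0$. Replacing $e$ by $-e$ if necessary, we may assume that $\psi'_-(0)<0$. We shall repeatedly use the fact [12, Theorem 24.5] that $s_k\to s$ implies
$$\psi'_-(s)\le\liminf_k\psi_k'(s_k)\le\limsup_k\psi_k'(s_k)\le\psi'_+(s).\tag{4.4}$$

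For $s\le0$, put $\chi(s)=\psi'_+(s)/\psi'_-(s)\le1$. Then $\chi(0)<1$ and $\chi(s)>0$ for $s<0$. For each $\zeta<1$ the set $\{s\le0:\chi(s)\le\zeta\}$ is finite. Indeed, it is bounded by (4.3), and at each of its points the derivative of $\psi$ jumps by at least $(1-\zeta)|\psi'_-(0)|$. So $\chi$ has a leftmost minimum point $s_0$, and there are $0<\rho<\rho_1<1$ with
$$\chi(s_0)<\rho,\qquad\chi(s)>\rho_1,\quad\forall s<s_0.\tag{4.5}$$
Put $m=-\psi'_-(s_0)>0$. Since $\psi'_-$ is left continuous, there is $\delta_0>0$ with $-m<\rho_1\psi'_-(s_0-\delta_0)$.

Fix $\delta\in(0,\delta_0/2)$. For large $k$ and all $s\le s_0-\delta$, we have $\psi_k'(s)\le-m/2$. For these $k$ and $s$, define $s^*>s$ by $\psi_k'(s^*)=\rho\psi_k'(s)$. By (4.3), $s^*<3$. We claim that there is $\kappa\in(0,\frac14]$, independent of $\delta$, such that for all large $k$,
$$\psi_k'(s+\kappa(s^*-s))\le\rho_1\psi_k'(s),\quad\forall s\le s_0-\delta.\tag{4.6}$$
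Put $A=18/(1-\rho_1)$ and consider three ranges of $s$.

(i) Let $s\le-A$. If $\kappa\le(1-\rho_1)/2$, then (4.3) gives
$$\psi_k'(s+\kappa(s^*-s))\le(1-\kappa)s+6\le\rho_1s-3\le\rho_1\psi_k'(s).$$

(ii) Let $-A\le s\le s_0-\delta_0$. There is $\ell>0$ such that $\psi_k'(s+\ell)\le\rho_1\psi_k'(s)$ for all these $s$ and all large $k$. Otherwise, compactness and (4.4) would give $\bar s<s_0$ with $\psi'_+(\bar s)\ge\rho_1\psi'_-(\bar s)$, contrary to (4.5). So it suffices that $\kappa\le\ell/(A+3)$.

(iii) Let $s_0-\delta_0\le s\le s_0-\delta$. Since $\psi'_+(s_0)>-\rho m$, for large $k$ we have
$$\psi_k'(s_0+\delta)>\rho\psi_k'(s_0-\delta)\ge\rho\psi_k'(s).$$
Hence $s^*<s_0+\delta$, and $s+\frac14(s^*-s)\le s_0-\delta/2$. By the choice of $\delta_0$, for large $k$ we also have
$$\psi_k'(s_0-\delta/2)<\rho_1\psi_k'(s_0-\delta_0)\le\rho_1\psi_k'(s).$$
This proves (4.6).

Put $\eta=\kappa(\rho_1-\rho)$ and $L=1+12/m$. Then $\rho+2\eta<1$. Integrating $\psi_k'$ and using (4.6), we get
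$$\psi_k(s^*)-\psi_k(s)\le(\rho+\eta)(s^*-s)\psi_k'(s).$$
The vector $v=(v_k+se)/|\psi_k'(s)|$ has $c(v)=-1$ and $\sigma(v)=(s^*-s)/|\psi_k'(s)|$. Both $\|v\|$ and $\sigma(v)$ are at most $(|s|+3)/|\psi_k'(s)|$, which is at most $L$ by (4.3). Thus $v$ is regular for all $s\le s_0-\delta$ and all large $k$.

Let $a$ be this vector for $s=s_0-2\delta$. By (iii), $s^*-s<3\delta$. Hence $\sigma(a)\le6\delta/m$, and $b$ is a positive multiple of $v_k+s'e$ for some $s'\le s_0-\delta$. This gives (2). Finally,
$$c(b)\le\psi_k'(s_0-\delta)/|\psi_k'(s_0-2\delta)|.$$
The upper limit of the right side as $k\to\infty$ is at most $-m/|\psi'_-(s_0-2\delta)|$, which tends to $-1$ as $\delta\downarrow0$. Taking $\delta$ small and then $k$ large gives (1). ∎

**Theorem 4.4.** *Suppose that the norm of $E$ is not uniformly Gâteaux differentiable. Then there are admissible data with $f=0$ such that, for the sequence (1.2), no weak cluster point of $\{Jx_n\}$ lies in $J\Omega$.*

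*Proof.* Take $e,\rho,\eta,L$ from Lemma 4.3. Put
$$D=\{z:\|z\|\le5L,\ c(z)\ge-\rho-\eta/2\},$$
so that $JD$ is closed and convex. Let $W$ be the open set of pairs $(v,w)$ with
$$\|w\|<5L,\qquad c(w)>-\rho-\eta/2,\qquad\sup_{z\in D}\{\phi(w,z)-\phi(v,z)\}<0.$$
Let $x=-Me$, where $M>\max\{8L^2,1/\eta\}$ is a power of $2$ to be fixed below. Put
$$\Lambda(v)=\frac{\phi(x,v)-M^2}{2M}=c(v)+\frac{\|v\|^2}{2M}.$$

Let $v_0$ be regular and let $r\in[-1,-1+1/M]$. The function $\mu\mapsto\Lambda(\mu v_0)$ decreases strictly on $[0,2]$ from $0$ to a value below $-1$. So it equals $r$ at exactly one $\mu\in(0,2)$, and $|\mu-1|\le2L^2/M$. The point $v=\pi(v_0,r):=\mu v_0$ depends continuously on $(v_0,r)$. Put
$$\sigma=\sigma(v_0),\qquad\theta=\frac{\mu\sigma}{M-\mu\sigma}\le\frac13,\qquad\nu=(1+\theta)\mu<2.$$
Then $\theta M=\nu\sigma$, and
$$w:=v+\theta(v-x)=\nu(v_0+\sigma e).\tag{4.7}$$
Hence $\|w\|\le4L$ and $c(w)=-\nu\rho$. Regularity gives
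$$\|w\|^2-\|v\|^2\le-2(\rho+\eta)\nu\theta M+\theta(2+\theta)\|v\|^2.$$
So, by (2.3), for $z\in D$ we have
$$\frac{\phi(w,z)-\phi(v,z)}{2\theta M}\le-\nu(\rho+\eta)+\rho+\frac\eta2+\frac{16L^2}{M}.$$
As $M\to\infty$, $\nu\to1$ uniformly in $v_0$ and $r$. We fix $M$ so large that $(v,w)\in W$ for all $v_0$ and $r$.

We start with $(-se,0,0,-\frac s2e)$ for $s=M,M/2,\dots,2$. These are steps by (4.2), and they lead from $x$ to $-e$. Moreover, $0\in D$, and for $z\in D$,
$$\phi(0,z)-\phi(-se,z)=-s^2-2sc(z)\le0.$$

Put $r_i=-1+(1-2^{-i})/M$ for $i\ge1$, so that $-e=\pi(-e,r_1)$. We show how to pass from $\pi(-e,r_i)$ to $\pi(-e,r_{i+1})$. Put $r=(r_i+r_{i+1})/2$, choose $\varepsilon>0$ with $r+3\varepsilon<r_{i+1}$, and take $a,b$ from Lemma 4.3. The image $\Gamma$ of the segment $[-e,b]$ under $v\mapsto v/|c(v)|$ is a path-connected set of regular vectors in the span of $e$ and $b$. It contains $-e$ and $a$. Apply $\pi$ to a path in $\Gamma$ from $-e$ to $a$, with the second variable increasing linearly from $r_i$ to $r$. Lemma 4.1 then leads from $\pi(-e,r_i)$ to $v=\pi(a,r)=\mu a$.

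At this point $v$, take $w$ from (4.7) and put $y=\frac78v+\frac18w$. By the mean value theorem, there is $v'=v+\theta'(v-x)$, with $0<\theta'<\theta/8$, such that
$$\|y\|^2-\|v\|^2=2\langle y-v,Jv'\rangle.$$
By (2.3) and (4.2), $(v,w,\frac78,v')$ is a step. We have
$$v'=(1+\theta')\mu(a+\sigma'e),\qquad0<\sigma'\le\frac{\theta M}{8\mu}\le\frac{\sigma(a)}4.$$
So $v'/|c(v')|\in\Gamma$ and $-2<c(v')\le c(v)+2\varepsilon$. Also $\|v'-v\|\le\theta M/4\le\varepsilon$. It follows that
$$r<\Lambda(v')\le r+3\varepsilon<r_{i+1},\qquad v'=\pi\bigl(v'/|c(v')|,\Lambda(v')\bigr).$$
A second application of Lemma 4.1, along $\Gamma$, leads from $v'$ to $\pi(-e,r_{i+1})$.

We obtain consecutive steps $(x_n,w_n,\alpha_n,x_{n+1})$ with $x_0=x$ and $\alpha_n=\frac78$ infinitely often. All of them satisfy $w_n\in D$ and $\phi(w_n,z)\le\phi(x_n,z)$ for $z\in D$. Lemma 3.3 gives $S$ with $Sx_n=w_n$ and $F(S)=D$. For $f=0$ we have $T_1=I$ and $\Omega=D$. So the data are admissible, and $\{x_n\}$ is the sequence (1.2). Finally,
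$$\langle e,Jx_n\rangle\le\Lambda(x_n)\le-1+1/M<-\rho-\eta,$$
so no weak cluster point of $\{Jx_n\}$ lies in $JD$. ∎

## 5. Spaces without the Kadec–Klee Property

The third property is needed not only by (1.2), but by every deterministic method which evaluates $S$ and the resolvents. Let $C=E$. A *procedure* is a rule which, in its $n$th round, asks for one value $Sv$ or $T_\lambda v$ and then outputs a point $\xi_n\in E$. Each question and each output may be an arbitrary function of the answers already received. With outputs repeated where necessary, both methods of Section 1 are procedures.

The next proof uses the resisting oracle idea of Nemirovski and Yudin [10].

**Theorem 5.1.** *Suppose that $E$ does not have the Kadec–Klee property. For every procedure there is a Lipschitz convex function $G$ on $E^*$ such that, for $S=I$ and $f=f_G$, the set $\Omega$ is nonempty and $\{\xi_n\}$ does not converge strongly to $R_\Omega0$.*

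*Proof.* The space is infinite-dimensional, and $J^{-1}$ is not norm-to-norm continuous. By homogeneity, there are unit vectors $u_k\to u_0$ in $E^*$ and $\varepsilon>0$ such that $\|J^{-1}u_k-p\|\ge3\varepsilon$ for $k\ge1$, where $p=J^{-1}u_0$. Since $J^{-1}$ is norm-to-weak continuous, the set
$$O=\{u\in E^*:\|J^{-1}u-p\|>2\varepsilon\}$$
is open. Let $B$ be the closed unit ball of $E^*$, and let $m(K)$ denote the point of least norm in a nonempty closed convex set $K$.

We claim that every neighborhood of $u_0$ contains a set $[a,u_0]+rB$, with $r>0$, such that for closed convex $K$,
$$K\subset[a,u_0]+rB,\quad K\cap(a+rB)\ne\emptyset\quad\Longrightarrow\quad m(K)\in O.\tag{5.1}$$
Take $a=\langle J^{-1}u_k,u_0\rangle u_k$ with $k$ large. Then $a\in O$, and $a$ is as close to $u_0$ as we wish. The norm-one functional $J^{-1}u_k$ has the constant value $\|a\|$ on $[a,u_0]$, so $a=m([a,u_0])$. Suppose that (5.1) fails for sets $K_j$ and radii $r_j\to0$. Then a subsequence of $m(K_j)\notin O$ converges strongly to a point of $[a,u_0]$ of norm at most $\|a\|$. This point is $a\in O$, a contradiction. The claim follows.

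Questions about $S$ are answered by $Sv=v$. To answer the others, we maintain a $1$-Lipschitz convex function $G\ge0$, initially $0$, with the following properties:

- the set $K=G^{-1}(0)$ is a neighborhood of $u_0$;
- each resolvent answer $z$ given so far is correct for $f_G$, and satisfies $z=p$ or $Jz\notin K$.

Given a closed convex neighborhood $K'\subset K$ of $u_0$, we may *reduce $K$ to $K'$*. This means replacing $G$ by $\max\{G,\kappa\operatorname{dist}(\cdot,K')\}$, where $\kappa\in(0,1]$ is so small that the value at $Jz$ is unchanged for every earlier resolvent answer $z$. By the last condition in (2.4), these answers remain correct.

We proceed in stages. At the start of stage $i$, reduce $K$ to a set $[a,u_0]+rB\subset u_0+i^{-1}B$ satisfying (5.1). During the stage we keep the open set $V=\operatorname{int}K\cap\operatorname{int}(a+rB)$ nonempty.

When $T_\lambda v$ is requested, let $z$ be its value for the current $G$. If $z=p$ or $Jz\notin K$, answer $z$. Otherwise, choose $a'\in V$ outside the line through $u_0$ and $Jz$. For small $r'>0$, the set $K'=[a',u_0]+r'B$ lies in $K$ and omits $Jz$. Since $z$ is the unique minimizer of $\phi(v,\cdot)$ on $J^{-1}K$, we can reduce $K$ to $K'$ with $\kappa$ so small that
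$$\phi(v,z)+2\lambda\kappa\operatorname{dist}(Jz,K')<\min_{y\in J^{-1}K'}\phi(v,y).$$
By (2.4), the new value $z'$ of $T_\lambda v$ satisfies $Jz'\notin K'$. Answer $z'$. The new set $V$ contains $a'$.

The stage ends after the first of its rounds in which $\|\xi_n-p\|>\varepsilon$.

Let $G_\infty$ be the supremum of all the functions used. It is convex and $1$-Lipschitz, and all answers are correct for it by (2.4). Its zero set $K_\infty\ni u_0$ is the intersection of the sets $K$. For $f=f_{G_\infty}$ we have $R_\Omega0=J^{-1}m(K_\infty)$.

If every stage ends, then $K_\infty=\{u_0\}$ and $R_\Omega0=p$, while $\|\xi_n-p\|>\varepsilon$ infinitely often. If some stage never ends, then $\|\xi_n-p\|\le\varepsilon$ for all large $n$. In that case $K_\infty$ meets the ball $a+rB$ of this stage by weak compactness, and (5.1) gives $\|R_\Omega0-p\|>2\varepsilon$. In neither case does $\{\xi_n\}$ converge strongly to $R_\Omega0$. ∎

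## 6. Strong Convergence Theorems

We begin with an estimate common to both methods. For $q\in\Omega$, Lemma 2.2 and (3.1) give
$$\phi(Sz_n,q)\le\phi(z_n,q)\le\phi(x_n,q)-\phi(x_n,z_n).\tag{6.1}$$
Applying (2.2) twice with the middle point $y_n$, we also have
$$\alpha_n\phi(x_n,q)+(1-\alpha_n)\phi(Sz_n,q)=\phi(y_n,q)+\alpha_n\phi(x_n,y_n)+(1-\alpha_n)\phi(Sz_n,y_n).$$
Therefore
$$(1-\alpha_n)\{\phi(x_n,z_n)+\phi(Sz_n,y_n)\}\le\phi(x_n,q)-\phi(y_n,q).\tag{6.2}$$
In particular, $\Omega\subset C_n$. By (1.3), there are $b>0$ and an infinite set $N$ of indices such that $1-\alpha_n\ge b$ and $\lambda_n\ge b$ for $n\in N$.

**Theorem 6.1.** *Let $E$ be a smooth, strictly convex and reflexive Banach space such that the norms of $E$ and $E^*$ are uniformly Gâteaux differentiable. For all admissible data, the sequence (1.2) is well defined, and with $\bar z=R_\Omega x$,*
$$\phi(x_n,\bar z)\to0,\qquad x_n\rightharpoonup\bar z,\qquad Jx_n\rightharpoonup J\bar z.$$
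*If $E$ also has the Kadec–Klee property, then $x_n\to\bar z$.*

*Proof.* The sets $JC_n$ and $JQ_n$ are closed and convex, and $Q_0=C$. If $\Omega\subset Q_n$, then $x_{n+1}$ is defined, and $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$ by Theorem 2.1. So the sequence is well defined. By (2.2),
$$\phi(x,x_n)+\phi(x_n,z)\le\phi(x,z),\quad\forall z\in Q_n.\tag{6.3}$$
Taking $z=x_{n+1}$ and $z=\bar z$, we see that $\phi(x,x_n)$ increases to a limit $\ell\le\phi(x,\bar z)$. Thus $\{x_n\}$ is bounded, and so are $\{y_n\}$, $\{z_n\}$ and $\{Sz_n\}$ by (6.1) and (6.2).

Since $x_{n+1}\in C_n\cap Q_n$, we have
$$\phi(y_n,x_{n+1})\le\phi(x_n,x_{n+1})\le\phi(x,x_{n+1})-\phi(x,x_n)\to0.$$
Lemma 2.3 (3) gives $y_n\sim x_{n+1}\sim x_n$. So the right side of (6.2) tends to $0$. Along $N$, it follows that $\phi(x_n,z_n)\to0$ and $\phi(Sz_n,y_n)\to0$. Using Lemma 2.3 (3) again, we get
$$z_n\sim x_n\sim y_n\sim Sz_n\quad(n\in N).$$

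Choose a subsequence in $N$ along which $Jx_n\rightharpoonup Jp$ for some $p\in C$. Then also $Jz_n\rightharpoonup Jp$, and Lemmas 3.1 and 3.2 give $p\in\Omega$. By weak lower semicontinuity,
$$\phi(x,\bar z)\le\phi(x,p)\le\ell.$$
Hence $\ell=\phi(x,\bar z)$. For the whole sequence, (6.3) now gives
$$\phi(x_n,\bar z)\le\phi(x,\bar z)-\phi(x,x_n)\to0.$$
By Lemma 2.3 (3), $x_n\sim\bar z$, which yields the remaining assertions. ∎

For the shrinking projection method we first identify the limit through the intersection of the sets, following Kimura and Takahashi [6].

**Theorem 6.2.** *Let $E$ be a smooth, strictly convex and reflexive Banach space with the Kadec–Klee property. For all admissible data, the shrinking projection method is well defined and $x_n\to R_\Omega x$.*

*Proof.* Since $\Omega\subset C_n$ for every $n$, the method is well defined. Put $D=\bigcap_nC_n$ and $p=R_Dx$. The numbers $\phi(x,x_n)$ increase and are at most $\phi(x,p)$. Every weak cluster point of $\{Jx_n\}$ lies in $JD$, so $\phi(x,x_n)\to\phi(x,p)$ by lower semicontinuity. By Theorem 2.1 and $p\in C_n$,
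$$\phi(y_n,p)\le\phi(x_n,p)\le\phi(x,p)-\phi(x,x_n)\to0.$$
Lemma 2.3 (1) and the Kadec–Klee property give $x_n\to p$ and $y_n\to p$.

Now let $n\to\infty$ in $N$. Then $Sz_n=x_n+(y_n-x_n)/(1-\alpha_n)\to p$, and $\phi(x_n,z_n)\to0$ by (6.2). Since $\{z_n\}$ is bounded, (2.3) gives $\phi(p,z_n)\to0$. So $Jz_n\rightharpoonup Jp$ by Lemma 2.3 (2), and $p\in EP(f)$ by Lemma 3.2.

Consequently, $\phi(z_n,p)\le\phi(x_n,p)\to0$, and hence $z_n\to p$. Lemma 3.1 gives $p\in F(S)$. Since $p\in\Omega\subset D$, we conclude that $p=R_\Omega x$. ∎

We can now state the characterization.

**Theorem 6.3.** *Let $E$ be a smooth, strictly convex and reflexive Banach space. Then the following hold:*

(1) *The hybrid method satisfies $Jx_n\rightharpoonup JR_\Omega x$ for all admissible data if and only if the norms of $E$ and $E^*$ are uniformly Gâteaux differentiable.*

(2) *The hybrid method satisfies $x_n\to R_\Omega x$ for all admissible data if and only if the norms of $E$ and $E^*$ are uniformly Gâteaux differentiable and $E$ has the Kadec–Klee property.*

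(3) *The shrinking projection method satisfies $x_n\to R_\Omega x$ for all admissible data if and only if $E$ has the Kadec–Klee property.*

*Proof.* Sufficiency is given by Theorems 6.1 and 6.2. Since $J$ is norm-to-weak continuous, Theorems 4.2 and 4.4 show that the differentiability conditions in (1) and (2) are necessary. Theorem 5.1, applied to either method with $C=E$, $x=0$, $\alpha_n=0$ and $\lambda_n=1$, shows that the Kadec–Klee property is necessary in (2) and (3). ∎

**Remark 6.4.** Uniformly convex and uniformly smooth spaces satisfy the conditions in (2). So Theorems 6.1 and 6.2 contain the convergence theorems of [15].

The conditions also hold in every $\ell_2$-sum of finite-dimensional smooth and strictly convex spaces. Indeed, the differentiability is uniform in each finitely supported direction by compactness, and such directions are dense. The dual is a sum of the same kind. The Kadec–Klee property holds because coordinatewise convergence and convergence of the norms imply strong convergence.

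For instance, let $\ell_k^k$ be $\mathbb R^k$ with the $k$-norm. The hybrid method converges strongly in $(\sum_{k\ge2}\ell_k^k)_{\ell_2}$ for all admissible data. This space contains the spaces $\ell_\infty^k$ uniformly, so it has no equivalent uniformly convex or uniformly smooth norm.

**Remark 6.5.** The coefficients $\alpha_n$ constructed in Section 4 satisfy (1.3), but need not satisfy $\sup\alpha_n<1$. For the narrower parameter class of [15], we have proved that the three conditions in (2) are sufficient and that the Kadec–Klee property is necessary. We have not determined the exact class of spaces for the hybrid method under that restriction.
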